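# Gaussian Process Bandit Optimization with Data-Dependent Batch Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batched optimization of a noisy black-box function with bounded norm in the Reproducing Kernel Hilbert Space (RKHS) of a Matérn-$\nu$ kernel in dimension $d$. The optimal regret $O^*(T^{\frac{\nu+d}{2\nu+d}})$ is known to require $\Theta(\log\log T)$ batches, whether the batch lengths are pre-specified or chosen adaptively. We show that once the algorithm is given the optimal value, or any attainable target value to compete with, a **constant** number of adaptive batches attains the optimal regret. Four suffice when $\nu\le d/2$, and we find the exact number for every $(\nu,d)$. Pre-specified lengths still require $\Theta(\log\log T)$ batches. When no target is given, we show that the ability to stop a batch early, without changing its contents, improves the regret polynomially for every fixed number of batches $B\ge4$, and reaches the optimal regret with half as many batches. In both settings we determine the minimax regret for every constant $B\geq 3$, up to logarithmic factors.

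## 1 INTRODUCTION

Many black-box optimization tasks are carried out in rounds. A list of experiments is prepared and run, and the results are used to prepare the next list. Preparing a round is often the expensive step, so it is important to know how few rounds suffice.

For Gaussian process (GP) bandits with the Matérn kernel, Li and Scarlett (2022) answered this question when the batch lengths are fixed in advance. With $\eta=\frac{\nu}{2\nu+d}$, the regret for $B$ batches is $\Theta^*(T^{\frac{1-\eta}{1-\eta^B}})$, where the asterisk hides logarithmic factors. No constant $B$ attains the sequential rate $T^{1-\eta}$. They asked whether data-dependent lengths can do better, and Ma et al. (2026) showed that they cannot.

That negative answer concerns an algorithm that knows nothing about the optimal value and must finish every batch it starts. In this paper, we show that the answer changes if either restriction is removed, and we determine by how much.

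### 1.1 Related Work

The sequential rate $\Theta^*(T^{1-\eta})$ follows from Valko et al. (2013), Scarlett et al. (2017) and Vakili et al. (2021). The closest works to ours are Li and Scarlett (2022), who introduced the Batched Pure Exploration (BPE) algorithm, and Ma et al. (2026). The latter prove the lower bound $\Omega(B^{-(2\eta+1)}T^{\frac{1-\eta}{1-\eta^B}})$ for adaptive lengths, and show that the optimal number of batches is $(1+o(1))\log_{1/\eta}\log T$.

The $\log\log T$ barrier originates in finite-arm bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016), where adaptive lengths also leave the minimax exponent unchanged (Gao et al., 2019). Data-dependent stopping is known to improve two-armed explore-then-commit strategies (Garivier et al., 2016). Counting changes of design, rather than rounds of feedback, goes back to rarely switching algorithms (Abbasi-Yadkori et al., 2011).

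A known optimal value has been used for finite-arm bandits (Bubeck et al., 2013), for adaptation to smoothness (Locatelli and Carpentier, 2018), and in Bayesian optimization (Nguyen and Osborne, 2020). Cai et al. (2021) study GP bandits with a target value. These works do not limit the number of batches.

Our algorithm takes elimination and the use of fresh samples from BPE. It also uses local polynomial estimates (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), and a form of inverse-gap weighting (Abe and Long, 1999; Simchi-Levi and Xu, 2022). Our lower bounds use the hidden bumps of Scarlett et al. (2017) as one component.

### 1.2 Contributions

For constant $B\ge3$, the minimax regret is $\Theta^*(T^{1/u})$ with $u$ as follows. The exponents are defined in Section 2.

| Batch lengths | Optimal value unknown | Optimal value known |
|---|---|---|
| Pre-specified | $u_B^{\rm fix}$ (Li and Scarlett, 2022) | $u_B^{\rm fix}$ (Proposition 1) |
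| Adaptive | $u_B^{\rm fix}$ (Ma et al., 2026) | $u_B^{\rm tar}$ (**Theorems 1 and 2**) |
| Interruptible | $u_B^{\rm int}$ (**Theorems 1 and 2**) | $u_B^{\rm tar}$ (**Theorems 1 and 2**) |

We have $u_B^{\rm fix}<u_B^{\rm int}\le u_B^{\rm tar}$ for all $B\ge4$, and $1/u_B^{\rm tar}$ equals the sequential exponent $1-\eta$ from a finite $B$ onwards. Knowing the optimal value does not change the exponent on its own, and neither do adaptive lengths. Together they remove the $\log\log T$ barrier.

The gain comes from the Hilbert space structure. It disappears on the Hölder ball with the same sequential regret (Remark 1).

## 2 PROBLEM SETUP

Let $k$ be the Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. Let $\mathcal F_k(\Psi)$ be the ball of radius $\Psi$ in its RKHS on $[0,1]^d$. At time $t\le T$, the algorithm selects $x_t\in\mathcal X\subseteq[0,1]^d$, which produces $y_t=f(x_t)+\xi_t$ for an unknown $f\in\mathcal F_k(\Psi)$. The noise is i.i.d. and $\sigma$-sub-Gaussian. In the lower bounds it is $N(0,\sigma^2)$ and $\mathcal X=[0,1]^d$. The kernel, $d$, $\Psi$ and $\sigma$ are known constants.

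Let $x^*$ maximize $f$ on $\mathcal X$, and write $f^*=f(x^*)$. The algorithm may be given a *target* $\tau\le f^*$. We set $F=\tau$ in that case and $F=f^*$ otherwise, and define
$$\Delta(x)=(F-f(x))_+,\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$
This is the usual cumulative regret if there is no target or if $\tau=f^*$.

There are at most $B$ batches, and batch $i$ ends at time $t_i$, with $t_0=0$ and $t_B=T$. At the start of each batch, the algorithm commits to an ordered list of points, based on past observations and its random seed. The lengths are:

- *pre-specified* if all $t_i$ are fixed before any sampling;
- *adaptive* if $t_i$ is chosen at time $t_{i-1}$;
- *interruptible* if $t_i$ is a stopping time. The algorithm sees results as they arrive and may end the batch, but cannot otherwise alter the list.

Each model includes the previous one. Our results involve two exponents,
$$\eta=\frac{\nu}{2\nu+d},\qquad a=\frac{2\nu+d}{4(\nu+d)}=\frac1{4(1-\eta)},$$
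which satisfy $\max\{\eta,\frac14\}<a<\frac12$ and
$$(1-2\eta)\tfrac\nu d=\eta,\qquad(1-2a)\big(\tfrac12+\tfrac\nu d\big)=a.\tag{1}$$
With $n$ samples, $f$ can be estimated to accuracy about $n^{-\eta}$ at every point, and to the better accuracy $n^{-a}$ on average.

Let $u_B^{\rm fix}=1+\eta+\dots+\eta^{B-1}$. Starting from $v_0=0$, define
$$v_{i+1}=\begin{cases}\min\{1+av_i,\ \frac1{1-\eta}\}&\text{with a target},\\ \min\{1+av_i,\ 1+\eta+\eta^2v_i\}&\text{without a target},\end{cases}\qquad u_B=1+\eta+\eta^2v_{B-2}.\tag{2}$$
We write $u_B^{\rm tar}$ and $u_B^{\rm int}$ for $u_B$ in the two cases. For comparison, the recursion $v_{i+1}=1+\eta v_i$ would give $u_B^{\rm fix}$.

Both the upper and lower bounds use a regret budget $S$ and sampling densities $D_i$ and $P_i$:
$$S=T^{1/u_B},\qquad D_i=S^{v_i},\qquad P_i=SD_{i-1}^\eta .$$
By induction $v_i\le\frac1{1-\eta}$, with strict inequality when there is no target. It follows that
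$$D_{i-1}\le P_i\le D_i\le S^{\frac1{1-\eta}},\qquad D_i\le SD_{i-1}^a,\qquad T=SP_{B-1}^\eta.\tag{3}$$
Without a target, we also have $D_i\le SP_i^\eta$.

Let $\mathcal Q(w)$ be the coarsest partition of $[0,1]^d$ into equal dyadic cubes of volume at most $w$. The *core* of a cube is the concentric cube with half the side length. Fix a smooth function $\psi$ with values in $[0,1]$ that is supported inside the open unit cube and equals one on its core, and let $\psi_Q$ be its rescaling to a cube $Q$. Let $E_Q(f)$ be the error of the best uniform approximation of $f$ on $Q$ by a polynomial of degree less than $\nu+d/2$. We use the following standard facts, proved in Appendix A.1.

**Lemma 1.** *There is a constant $L$ such that, for every dyadic partition $\mathcal Q$ into cubes of volume $w$:*

1. $\sum_{Q\in\mathcal Q}E_Q(f)^2\le L^2w^{2\nu/d}$ *for all* $f\in\mathcal F_k(\Psi)$;
2. $\|\sum_{Q\in\mathcal J}\psi_Q\|_k\le L\sqrt{|\mathcal J|}\,w^{-\nu/d}$ *for all* $\mathcal J\subseteq\mathcal Q$.

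The first part bounds a sum of squares, so $f$ can be very rough in only a few cubes.

## 3 UPPER BOUNDS

We first take $\mathcal X$ to be finite. The basic operation is a *probe* of a set $A\subseteq\mathcal X$ at density $\rho$. This is a non-adaptive list of points of $A$ that yields two estimates of $f$ on $A$. The fine estimate $\mu$ is accurate everywhere, and the coarse estimate $\bar\mu$ is more accurate on average. Let $\mathcal C_i=\mathcal Q(c_0D_i^{-(1-2a)})$ for a small constant $c_0$. All integrals are over $[0,1]^d$.

**Lemma 2.** *There are probes for each $i\ge1$ and $\rho\in[P_i,D_i]$ such that, with probability at least $1-\delta$, all probes made by Algorithm 1 satisfy*
$$|\mu-f|\le\tfrac18\rho^{-\eta},\qquad|\bar\mu-f|\le D_i^{-a}\Big(\beta_i+\tfrac18\sqrt{D_i/\rho}\Big)\qquad\text{on }A.\tag{4}$$
*Here $\beta_i\ge0$ is a function that is constant on the cubes of $\mathcal C_i$, does not depend on the probe, and has $\int\beta_i\le1$. Moreover, there is $\Lambda=O(\log\frac T\delta)$ such that, for every $g\ge0$ that is constant on the cubes of $\mathcal C_{i-1}$, the points of the probe satisfy*
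$$\sum_t g(x_t)\le\Lambda\rho\int g.\tag{5}$$

The construction is in Appendix A.2. Each point $x$ stores the values $\rho(x),\mu(x),\bar\mu(x)$ from the most recent probe whose set contained it. We write $\rho_i$ and $\bar\mu_i$ for the stored values at the end of batch $i$, and set
$$\mathrm{UCB}(x)=\mu(x)+\tfrac18\rho(x)^{-\eta},\qquad\mathrm{LCB}(x)=\mu(x)-\tfrac18\rho(x)^{-\eta}.$$
Let $\mathcal G_i$ consist of $D_i$ and all of $P_i,2P_i,4P_i,\dots$ that are below $D_i$.

---

**Algorithm 1: Batched Two-Scale Exploration**

Set $\mathcal X_0=\mathcal X$. Terminate whenever $T$ points have been sampled. For $i=1,\dots,B-1$:

1. **Form the list.** For $i=1$, it is one probe of $\mathcal X$ at density $S$. For $i\ge2$, it has two parts, and each probe is assigned a *tolerance*.
   - *Part I.* For $r\in\mathcal G_{i-1}$ in increasing order, probe $\{x\in\mathcal X_{i-1}:\rho_{i-1}(x)=r\}$ at density $P_i$, with tolerance $r^{-\eta}$.
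   - *Part II.* For $r\in\mathcal G_i\setminus\{P_i\}$ in increasing order, probe $\{x\in\mathcal X_{i-1}:\bar\mu_{i-1}(x)\ge\tau_{i-1}-S/r\}$ at density $r$, with tolerance $S/r$.

2. **Run the list.** With a target, or if $i=1$, run all of it. Otherwise, end the batch just before a probe with tolerance $\epsilon$ if currently $\max_{\mathcal X_{i-1}}\mathrm{UCB}>\tau_{i-1}+\epsilon$. Let $\mathcal Y_i$ be the union of the sets probed.

3. **Eliminate.**
   - With a target, set $\tau_i=\tau$, $b_i=0$, and $\mathcal X_i=\mathcal X_i'=\{x\in\mathcal Y_i:\mathrm{UCB}(x)\ge\tau\}$.
   - Otherwise, set $\mathcal X_i'=\{x\in\mathcal Y_i:\mathrm{UCB}(x)\ge\max_{\mathcal Y_i}\mathrm{LCB}\}$. Let $\tau_i$ be the smallest number that is at least $\max_{\mathcal Y_i}\mathrm{LCB}$ and makes $\int b_i\le2$, where on each $Q\in\mathcal C_i$,
   $$b_i=D_i^a\max_{x\in Q\cap\mathcal X_i'}(\bar\mu_i(x)-\tau_i)_+\qquad(\max\emptyset=0).$$
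   Set $\mathcal X_i=\{x\in\mathcal X_i':\mathrm{UCB}(x)\ge\tau_i\}$.

In batch $B$, repeatedly sample a maximizer of LCB over $\mathcal Y_{B-1}$ (any point if this set is empty).

---

With a target, the length of each batch is known when it starts, so the lengths are adaptive. Without one, they are interruptible.

**Theorem 1.** *For any finite $\mathcal X\subseteq[0,1]^d$ and $2\le B\le T$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R_T=O\Big(B\,T^{1/u_B}\log T\,\log\frac T\delta\Big),$$
*where $u_B=u_B^{\rm tar}$ with a target and $u_B=u_B^{\rm int}$ without one. The implied constant does not depend on $\mathcal X$, $\tau$ or $B$.*

The proof is in Appendix A.3. Part I alone would raise the density from $D_{i-1}$ to $SD_{i-1}^\eta$, as BPE does. Part II raises it as far as $SD_{i-1}^a$, by sampling in inverse proportion to the gaps predicted by the coarse estimate. That estimate may be badly wrong at some points, including $x^*$, and those points are undersampled. However, an undersampled point survives elimination only if the prediction there was wrong, and by Lemma 1 such points occupy little volume. They can therefore be sampled heavily in the next batch at little cost. Since $a>\eta$, the map $D\mapsto SD^a$ passes the required density $S^{1/(1-\eta)}$ after finitely many steps, whereas $D\mapsto SD^\eta$ only converges to it.

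### 3.1 Extension to Continuous Domains

We have $|f(x)-f(x')|\le\Psi\sqrt{2-2k(x,x')}$. Hence there is a finite grid on which the maximum of every $f\in\mathcal F_k(\Psi)$ is within $1/T$ of its maximum on $[0,1]^d$. Running Algorithm 1 on this grid, with any target lowered by $1/T$, adds at most one to the regret. Theorem 1 thus holds for $\mathcal X=[0,1]^d$ and all $\nu>0$. Taking $\delta=1/T$ gives the corresponding bound on $\mathbb E[R_T]$.

The optimal value need not be known exactly. The usual regret is at most $R_T+T(f^*-\tau)$, so a target with $f^*-\tau=O(T^{-\eta})$ gives the same guarantee.

## 4 LOWER BOUNDS

A target does not help if the lengths are pre-specified. The following is the argument of Li and Scarlett (2022), with the hard functions shifted to have a common maximum. The proof is in Appendix A.4.

**Proposition 1.** *For any algorithm with $B$ pre-specified batches that is told that $f^*=0$, there is $f\in\mathcal F_k(\Psi)$ with $f^*=0$ and $\mathbb E[R_T]=\Omega(T^{1/u_B^{\rm fix}})$. The implied constant does not depend on $B$.*

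Our main lower bound shows that both exponents in Theorem 1 are optimal.

**Theorem 2.** *Fix $B\ge3$. Every algorithm with $B$ interruptible batches has worst-case expected regret over $\mathcal F_k(\Psi)$ that is*

1. *$\Omega(T^{1/u_B^{\rm tar}})$ if it is given $\tau=f^*$;*
2. *$\Omega(T^{1/u_B^{\rm int}})$ if it is given no target.*

The proof is in Appendix A.5. A single hidden bump is no longer enough, because the algorithm can sample until it finds the bump and then stop. We build one function that forces an early stop in each successive batch, using two devices.

- A *mask* raises a random half of the cubes at some scale. The next list cannot explore widely without sampling many unraised cubes. This gives the term $1+av_i$ in (2).
- A *decoy* is a bump that rises from a low region to the current best level. Without a target, the algorithm cannot rule out a second bump on top of it. This gives the term $1+\eta+\eta^2v_i$.

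**Corollary 1.** *If $f^*$ is known, the smallest constant number of adaptive batches that attains regret $O^*(T^{\frac{\nu+d}{2\nu+d}})$ is*
$$B^*=2+\left\lceil\frac{2\log(1-2a)}{\log a}\right\rceil .$$
*In particular, $B^*=4$ if and only if $\nu\le d/2$. Pre-specified lengths require $(1-o(1))\log_{1/\eta}\log T$ batches.*

*Proof.* By (2), $u_B^{\rm tar}=\frac1{1-\eta}$ if and only if $\frac{1-a^{B-2}}{1-a}\ge\frac1{1-\eta}=4a$, that is, $a^{B-2}\le(1-2a)^2$. This fails for $B=3$ because $a>\frac14$. For $B=4$ it reads $a\le\frac13$, or $\nu\le d/2$. Theorems 1 and 2 give the first two claims. For the last, Proposition 1 requires $T^{(1-\eta)\eta^B}\le\operatorname{polylog}T$. ∎

For example, with $\nu=5/2$ we have $B^*=7,6,5,5$ for $d=1,2,3,4$, and $B^*=4$ for all $d\ge5$.

**Corollary 2.** *Without a target, the minimax regret exponent for $B$ interruptible batches is $1-\eta+\Theta(\eta^{2B})$, compared with $1-\eta+\Theta(\eta^B)$ for adaptive batches. Moreover, $\frac12\log_{1/\eta}\log T+O(1)$ interruptible batches attain regret $O^*(T^{1-\eta})$.*

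*Proof.* In the second line of (2), the first term attains the minimum exactly when $(a-\eta^2)v_i\le\eta$. Since $v_i$ increases, these indices form an initial segment. The segment is finite because $v_i<\frac1{1-\eta}<\frac1{1-a}$. Every later step multiplies $\frac1{1-\eta}-v_i$ by $\eta^2$. Theorems 1 and 2 now give the first claim, and Theorem 1 gives the second. ∎

**Remark 1.** Sobolev balls have the same sequential minimax rates as the Hölder balls into which they embed (Singh, 2021). Batching separates them. In the Hölder space $C^\nu$, Lemma 1(2) holds without the factor $\sqrt{|\mathcal J|}$. The proof of Theorem 2(1) then applies with $a$ replaced by $\eta$, and gives $\Omega(T^{1/u_B^{\rm fix}})$. On a Hölder ball, therefore, no constant number of batches attains the sequential rate, even with a target and interruptions.

## 5 CONCLUSION

We determined the minimax regret of batched Matérn bandits with a known optimal value and with interruptible batches. With a known optimal value, a constant number of adaptive batches attains the sequential rate. Without it, interruptions halve the number of batches that suffice.

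The differences between the exponents can be numerically small. For $\nu=d/2$ and $B=4$, the three regret exponents are $64/85$, $256/341$ and $3/4$. We have not determined the logarithmic factors, extended Theorem 2 to growing $B$, or treated the squared exponential kernel.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Lemma 1 (Local Approximation)

Let $s=\nu+d/2$. The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm (Wendland, 2005, Corollary 10.13). The RKHS on the cube consists of the restrictions, with the minimal extension norm.

Let $|f|_{s,Q}$ be the order-$s$ Sobolev seminorm on $Q$, in Slobodeckij form if $s$ is not an integer. On the unit cube, the Bramble–Hilbert lemma (Dupont and Scott, 1980) gives a polynomial $p$ of degree less than $s$ with $\|f-p\|_{H^s}\le C|f|_s$. Since $s>d/2$, this also bounds $\|f-p\|_\infty$. Rescaling gives $E_Q(f)\le Cw^{\nu/d}|f|_{s,Q}$. The squared seminorm is the integral of a non-negative function over $Q$ or $Q\times Q$, so $\sum_Q|f|_{s,Q}^2\le|f|^2_{s,[0,1]^d}\le C\Psi^2$. This proves part 1.

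For part 2, let $g=\sum_{Q\in\mathcal J}\psi_Q$. The supports are disjoint, so $\|g\|_{H^j}\le C\sqrt{|\mathcal J|w}\,w^{-j/d}$ for $j=0$ and $j=\lceil s\rceil$. Hölder's inequality in the Fourier domain gives the same bound for $j=s$, which is the claim. ∎

### A.2 Proof of Lemma 2 (Construction of Probes)

Let $q$ be the dimension of the space of polynomials of degree less than $s$. Fix a dyadic partition into cubes of volume $w$, and a cube $Q$ that meets $A$. The restrictions of these polynomials to $A\cap Q$ form a space of dimension $q'\le q$. Choose a basis, and choose $z_1,\dots,z_{q'}\in A\cap Q$ to maximize the absolute determinant of the evaluation matrix. By Cramer's rule, there are functions $\lambda_j$ with $|\lambda_j|\le1$ such that $p=\sum_j p(z_j)\lambda_j$ on $A\cap Q$ for every such polynomial $p$.

Sample each $z_j$ exactly $\lceil\Lambda_0\rho w\rceil$ times. Estimate $f$ by $\sum_j\bar y_j\lambda_j$, where $\bar y_j=f(z_j)+\bar\xi_j$ is the sample mean. The error on $A\cap Q$ is at most
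$$(q+1)E_Q(f)+q\max_j|\bar\xi_j|.$$
A probe does this for every cube meeting $A$, once with the partition $\mathcal Q(c_0\rho^{-(1-2\eta)})$ to obtain $\mu$, and once with $\mathcal C_i$ to obtain $\bar\mu$.

*Bias.* For the fine partition, Lemma 1 and (1) give $(q+1)E_Q(f)\le(q+1)Lc_0^{\nu/d}\rho^{-\eta}\le\rho^{-\eta}/16$ if $c_0$ is small. For the coarse partition, set $\beta_i=(q+1)D_i^aE_Q(f)$ on $Q$. By Cauchy–Schwarz, Lemma 1 and (1),
$$\int\beta_i\le(q+1)D_i^a\,Lw^{\frac12+\frac\nu d}\le1$$
if $c_0$ is small.

*Noise.* In the fine and coarse cases respectively, $\rho w$ is at least $2^{-d}c_0\rho^{2\eta}$ and $2^{-d}c_0(\rho/D_i)D_i^{2a}$. Since $D_i\le S^2\le T^2$, all the lists together contain $\operatorname{poly}(T)$ sample means. The time indices of each mean are fixed at the start of its batch. A conditional sub-Gaussian tail bound and a union bound show that, for a suitable $\Lambda_0=O(\log\frac T\delta)$, with probability at least $1-\delta$ all noise terms are at most $\rho^{-\eta}/16$ and $\frac18D_i^{-a}\sqrt{D_i/\rho}$ respectively. This proves (4).

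*Cost.* In both cases $\rho w\ge2^{-d}c_0$. For the coarse case this uses $\rho\ge S$, $D_i\le S^2$ and $1-2a<\frac12$. Hence each cube receives $O(\Lambda_0\rho w)$ samples. Both partitions refine $\mathcal C_{i-1}$, because $D_i\ge\rho\ge D_{i-1}$ and $\eta<a$. Summing over cubes gives (5). ∎

### A.3 Proof of Theorem 1 (Upper Bounds)

Since $\Delta\ge0$, we may analyze the first $B-1$ batches without truncating them at time $T$. We work on the event that (4) holds. Then $\mathrm{LCB}(x)\le f(x)\le\mathrm{UCB}(x)$ at all times, and this interval has length $\rho(x)^{-\eta}/4$.

Let $\zeta_i=0$ with a target and $\zeta_i=P_i^{-\eta}/4$ without one. In both cases $\zeta_i\le S/(4D_i)$. Define functions on $[0,1]^d$ by
$$Z_1=1,\qquad W_i=\beta_i+\tfrac18\sqrt{Z_i},\qquad Z_{i+1}=2+4W_i+4b_i.$$
The functions $Z_i$, $W_i$ and $Z_{i+1}$ are constant on the cubes of $\mathcal C_i$. Since $\int\beta_i\le1$ and $\int b_i\le2$, induction and Jensen's inequality give $\int Z_i\le18$ and $\int W_i\le1+\sqrt{18}/8\le2$.

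We prove the following by induction on $i\le B-1$:

- **(a)** $\rho_i\ge D_i/Z_i$ on $\mathcal X_i'$;
- **(b)** $|\bar\mu_i-f|\le D_i^{-a}W_i$ on $\mathcal X_i'$;
- **(c)** $\tau_i\le F$ and $x^*\in\mathcal X_i$.

**Step 1: The maximizer is probed.** If batch $i$ is not interrupted, then $\mathcal Y_i=\mathcal X_{i-1}$, which contains $x^*$.

Suppose that it is interrupted before a probe with tolerance $\epsilon$, so there is no target. A point $x\in\mathcal X_{i-1}\setminus\mathcal Y_i$ can exist only if this probe is in Part I, and then $\rho_{i-1}(x)^{-\eta}\le\epsilon$. Its stored values are from batch $i-1$, so $\mathrm{LCB}(x)\le\tau_{i-1}$ and
$$f(x)\le\mathrm{UCB}(x)\le\tau_{i-1}+\epsilon/4.\tag{6}$$
The UCB that caused the interruption therefore belongs to a point of $\mathcal Y_i$, whose density is at least $P_i$. Hence
$$f^*>\tau_{i-1}+\epsilon-\zeta_i.\tag{7}$$
In Part I we have $\epsilon\ge D_{i-1}^{-\eta}\ge4\zeta_i$, so (6) and (7) show that no unprobed point is optimal. Thus $x^*\in\mathcal Y_i$ in all cases, and so $x^*\in\mathcal X_i'$.

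Since $\mathrm{LCB}(x^*)\ge f^*-P_i^{-\eta}/4$, the definition of $\mathcal X_i'$ gives, with or without a target,
$$\Delta(x)\le\tfrac14\rho_i(x)^{-\eta}+\zeta_i\le\frac S{4\rho_i(x)}+\zeta_i\qquad(x\in\mathcal X_i').\tag{8}$$
The last inequality uses $\rho_i\le S^{1/(1-\eta)}$.

**Step 2: Proof of (a).** Let $x\in\mathcal X_i'$ and $\rho=\rho_i(x)$. There is nothing to prove if $\rho=D_i$, which covers $i=1$. Otherwise, let $r\le2\rho$ be the next element of $\mathcal G_i$ above $\rho$. There are two cases.

- The Part II probe at density $r$ was run. Its set did not contain $x$, so
$$S/r<\tau_{i-1}-\bar\mu_{i-1}(x)\le\Delta(x)+|\bar\mu_{i-1}(x)-f(x)|.$$
- The batch was interrupted before this probe. Tolerances are non-increasing along the list, because $D_{i-1}^{-\eta}=S/P_i$. Hence (7) holds with some $\epsilon\ge S/r$, and
$$S/r<f^*-\tau_{i-1}+\zeta_i\le\Delta(x)+|\bar\mu_{i-1}(x)-f(x)|+(\bar\mu_{i-1}(x)-\tau_{i-1})_++\zeta_i.$$

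In either case, (8), claim (b) for $i-1$, the definition of $b_{i-1}$ and (3) give
$$\frac S{2\rho}\le\frac S{4\rho}+2\zeta_i+D_{i-1}^{-a}\big(W_{i-1}(x)+b_{i-1}(x)\big)\le\frac S{4\rho}+\frac S{4D_i}Z_i(x).$$
Rearranging gives (a).

**Step 3: Proof of (b) and (c).** Claim (b) follows from (a) and (4). With a target, (c) is immediate from Step 1. Without one, (b) gives $D_i^a(\bar\mu_i-f^*)_+\le W_i$ on $\mathcal X_i'$. Since $W_i$ is constant on the cubes of $\mathcal C_i$ and $\int W_i\le2$, the number $f^*$ meets both requirements in the definition of $\tau_i$. Hence $\tau_i\le f^*\le\mathrm{UCB}(x^*)$, which proves (c).

**Step 4: The regret.** By (5), batch 1 has regret at most $2\Psi\Lambda S$.

Consider a probe with tolerance $\epsilon$ that is run in batch $i\ge2$. We have $F\le\tau_{i-1}+\epsilon$. This is trivial with a target. Without one, it holds because $f^*\le\mathrm{UCB}(x^*)$ and the batch was not interrupted before this probe.

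On the set of a Part I probe, $\epsilon=\rho_{i-1}^{-\eta}$, and the elimination rule gives $f\ge\tau_{i-1}-\epsilon/4$. By (a) and $Z_{i-1}\ge1$,
$$\Delta\le2\rho_{i-1}^{-\eta}\le2D_{i-1}^{-\eta}Z_{i-1}.$$
By (5), the regret of this probe is at most $36\Lambda P_iD_{i-1}^{-\eta}=36\Lambda S$.

On the set of a Part II probe at density $r\le D_i$, claim (b) and (3) give
$$\Delta\le2S/r+D_{i-1}^{-a}W_{i-1}\le(S/r)(2+W_{i-1}).$$
By (5), its regret is at most $4\Lambda S$.

Each batch has $O(\log T)$ probes. Finally, the point used in batch $B$ has value at least $\mathrm{LCB}(x^*)\ge f^*-P_{B-1}^{-\eta}/4$, so by (3) that batch has regret at most $S/4$. The total is $O(B\Lambda S\log T)$. ∎

### A.4 Proof of Proposition 1 (Pre-Specified Lengths)

The information available at time $t$ consists of the random seed and $y_1,\dots,y_t$. In particular, the list of batch $i+1$ is determined at time $t_i$. We use the following standard change of measure.

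**Lemma 3.** *Let $\theta\le T$ be a stopping time. Let $\mathcal E$ be an event determined at time $\theta$ on which the cube $Q$ has been sampled at most $K\sigma^2/h^2$ times by time $\theta$. Then $\mathbb P_{f+h\psi_Q}(\mathcal E)\ge e^{-K}\,\mathbb P_f(\mathcal E)^2$.*

*Proof.* Write $f'=f+h\psi_Q$, and let $\mathsf L_t$ be the likelihood ratio of $\mathbb P_f$ to $\mathbb P_{f'}$ at time $t$. Under $\mathbb P_{f'}$, the process $\mathsf L_t^2\exp(-\sum_{j\le t}h^2\psi_Q(x_j)^2/\sigma^2)$ is a martingale with mean one. Hence $\mathbb E_{f'}[\mathbf 1_{\mathcal E}\mathsf L_\theta^2]\le e^K$. Apply Cauchy–Schwarz to $\mathbb P_f(\mathcal E)=\mathbb E_{f'}[\mathbf 1_{\mathcal E}\mathsf L_\theta]$. ∎

We always apply this lemma in the same way. We have a deterministic family of cubes, each with an event $\mathcal E_Q$ as in the lemma with $K=O(1)$. With probability $\Omega(1)$ under $f$, a constant fraction of these events hold. By averaging and Lemma 3, there is a fixed $Q$ for which $\mathcal E_Q$ has probability $\Omega(1)$ under $f+h\psi_Q$. We call this *planting a bump of height $h$ at time $\theta$*.

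To prove Proposition 1, set $\tilde S=T^{1/u_B^{\rm fix}}$, $N_0=1$ and $N_i=\tilde SN_{i-1}^\eta$, so that $N_B=T$. Let $i\geq1$ be the first index with $t_i\ge N_i$. Then $t_{i-1}\le N_{i-1}$.

Let $h=\kappa N_{i-1}^{-\eta}$ for a small constant $\kappa$, and take $f\equiv-h$. Use the partition $\mathcal Q(N_{i-1}^{-(1-2\eta)}/8)$, with cubes of volume $w$. Let $\mathcal E_Q$ be the event that $Q$ has at most $2N_{i-1}w=O(h^{-2})$ samples by time $t_{i-1}$ and contains at most half of $x_1,\dots,x_{t_i}$. At least $3/8$ of these events always hold.

Plant a bump of height $h$ at time $t_{i-1}$. The resulting function has maximum zero, and has norm $O(\kappa)$ by Lemma 1 and (1). On $\mathcal E_Q$, its regret is at least $N_ih/2=\kappa\tilde S/2$. ∎

### A.5 Proof of Theorem 2 (Interruptible Lengths)

First suppose that there is a target and $v_{B-2}=\frac1{1-\eta}$, so that $S=T^{1-\eta}$. Give the algorithm $\tau=h=\kappa T^{-\eta}$, and run it on $f\equiv0$. At least half of the cubes of $\mathcal Q(T^{-(1-2\eta)})$ receive $O(T^{2\eta})=o(T)$ samples. Planting a bump of height $h$ at time $T$ gives expected regret $\Omega(Th)=\Omega(S)$.

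From now on $v_{B-2}<\frac1{1-\eta}$. Then $P_{i+1}/D_i\to\infty$ as $T\to\infty$ for every $i\le B-2$. Suppose, for a contradiction, that along a sequence $T\to\infty$ there are algorithms with worst-case expected regret $o(S)$. Constants below do not depend on $T$, and $T$ is large. We pad every list to length $T$ and allow empty batches.

For a small constant $\kappa$, define the heights
$$\epsilon_i=\kappa D_i^{-a},\qquad h_i=\kappa D_i^{-\eta},\qquad h_i'=\kappa P_{i+1}^{-\eta}.$$
In the case with a target, the algorithm is given $\tau=h_{B-2}+h_{B-2}'$ throughout. Call $f\in\mathcal F_k(\Psi)$ *admissible* if $f^*\ge0$ and, when there is a target, $f^*=\tau$.

**Step 1: Capping the loss.** Modify the algorithm so that it *quits*, leaving all later batches empty, as soon as $-\sum_{j\le t}y_j\ge S$. By Kolmogorov's inequality, the partial sums of the noise are uniformly $O(\sqrt T)=o(S)$ in probability. This has two consequences, each uniform in $f$.

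- **(Q1)** For every $f\in\mathcal F_k(\Psi)$, with probability $1-o(1)$ the sampled points satisfy $-\sum_tf(x_t)\le2S$.
- **(Q2)** For every admissible $f$, the probability of quitting or of incurring regret at least $\kappa S/2$ is $o(1)$.

For (Q2), we used Markov's inequality and the fact that $-\sum_{j\le t}f(x_j)\le R_T$ when $f^*\ge0$. The times $t_i$ now refer to the modified algorithm.

**Step 2: The base function.** As in the proof of Corollary 2, the indices at which the first term in (2) attains the minimum form an initial segment. Hence there is $m\in\{0,\dots,B-3\}$ such that
$$D_{i+1}=SD_i^a\quad(0\le i\le m),\qquad D_{i+1}=SP_{i+1}^\eta\quad(m<i\le B-3).$$
With a target, $m=B-3$.

Fix disjoint dyadic cubes $V_{m+1},\dots,V_{B-2}$ that do not depend on $T$, and let $U_j$ be the core of $V_j$. For $0\le i\le m$, let $\mathcal M_i=\mathcal Q(w_0D_i^{-(1-2a)})$, where $w_0$ is a small constant chosen before $\kappa$. Each $U_j$ is a union of cubes of $\mathcal M_0$, and each core at level $i-1$ is a union of cubes of $\mathcal M_i$.

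Give every cube at every level an independent uniform bit $\omega_Q\in\{0,1\}$, and set
$$f_\omega=\sum_{i=0}^m\epsilon_i\Big(\sum_{Q\in\mathcal M_i}\omega_Q\psi_Q-1\Big)-\sum_{j=m+1}^{B-3}h_j\psi_{V_j}.$$
Then $f_\omega\le0$ everywhere, and $f_\omega\le-\epsilon_i$ on each level-$i$ cube with bit zero.

Let $H_i$ be the set of points that lie in the core of a cube with bit one at each level $0,\dots,i$. On $H_m\cap U_j$, the function $f_\omega$ equals $-h_j$ if $j\le B-3$, and equals zero if $j=B-2$.

By Lemma 1 and (1), each of the $O(B)$ terms indexed by $i$ or $j$ has norm $O(\kappa)$. The same holds for each of the $O(B)$ bumps added below. We fix $\kappa$ so small that all these functions belong to $\mathcal F_k(\Psi)$.

**Step 3: Masks limit exploration.**

**Lemma 4.** *With probability at least $\frac12$ over $\omega$ and the run on $f_\omega$, each $U_j$ contains a set $G\subseteq H_m$ that is a union of level-$m$ cores, has volume $\Omega(1)$, and has been sampled $O(D_{m+1})$ times by time $t_{m+1}$.*

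*Proof.* Fix $j$, and let $\delta_0=1/(8B^2)$. We prove the statement with $m$ replaced by $i=0,\dots,m$ in turn, losing probability at most $2\delta_0+o(1)$ at each step. A union bound over $i$ and $j$ then proves the lemma.

At step $i$, we start from a set $G$ of volume at least $c_1$ with at most $C_1D_i$ samples by time $t_i$. For $i=0$, take $G=U_j$. For $i\ge1$, take the first set, in a fixed ordering, that has the properties established at step $i-1$. Let $\mathcal H$ denote the information at time $t_i$ together with the bits at all levels other than $i$. The existence and choice of $G$ are determined by $\mathcal H$.

*Many bits remain uncertain.* Let $M=|\mathcal M_i|=\Theta(D_i^{1-2a})$. At least $c_1M/2$ level-$i$ cubes in $G$ have at most $n_0=2C_1D_i/(c_1M)$ samples by time $t_i$, and $n_0\epsilon_i^2=O(1)$.

Each factor of the likelihood involves at most one level-$i$ bit. Given $\mathcal H$, these bits are therefore independent, with $\mathcal H$-measurable log-odds
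$$\ell_Q=\frac1{\sigma^2}\sum_{t\le t_i}\Big(\epsilon_i\psi_Q(x_t)\xi_t+(\omega_Q-\tfrac12)\epsilon_i^2\psi_Q(x_t)^2\Big).$$
Restricted to the first $n_0$ visits to $Q$, the first terms form a martingale with variance $O(1)$, and the second terms sum to $O(1)$. By Doob's inequality, there is a constant $C_2$ such that
$$\mathbb P\big(Q\text{ has at most }n_0\text{ samples by time }t_i\text{ and }|\ell_Q|>C_2\big)\le\delta_0c_1/4.$$
Let $\mathcal J$ be the set of cubes in $G$ with $|\ell_Q|\le C_2$. By Markov's inequality, $|\mathcal J|\ge c_1M/4$ except with probability $\delta_0$. Given $\mathcal H$, each bit in $\mathcal J$ takes either value with probability at least $p=1/(1+e^{C_2})$. For $i=0$ there are no samples yet, and we take $C_2=0$.

*The next list cannot cover them.* Let $n=\lceil C_3D_{i+1}/M\rceil$. Order the cubes of $\mathcal J$ by the position of their $n$-th point in the list of batch $i+1$, placing those with no such point last. Let $\mathcal J_1$ be the first $\lfloor|\mathcal J|/2\rfloor$ cubes and $\mathcal J_2$ the rest. Both are determined by $\mathcal H$.

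By Hoeffding's inequality, except with probability $2\exp(-p^2|\mathcal J_1|/2)$, at least a fraction $p/2$ of $\mathcal J_1$ has bit zero and at least a fraction $p/2$ of $\mathcal J_2$ has bit one. This failure probability is at most $\delta_0$. For $i\ge1$ this is because $M\to\infty$, and for $i=0$ it holds by our choice of $w_0$.

If some cube of $\mathcal J_2$ receives $n$ samples in batch $i+1$, then so does every cube of $\mathcal J_1$. Since $D_{i+1}\epsilon_i=\kappa S$, this gives
$$-\sum_tf_\omega(x_t)\ge\tfrac p2|\mathcal J_1|\,n\,\epsilon_i>2S$$
for a large enough $C_3$. By (Q1), this has probability $o(1)$.

Otherwise, take the union of the cores of the cubes in $\mathcal J_2$ with bit one. It lies in $H_i\cap U_j$, has volume $\Omega(1)$, and has at most $C_1D_i+nM=O(D_{i+1})$ samples by time $t_{i+1}$. ∎

Fix $\omega$ so that the conclusion of Lemma 4 has probability at least $\frac12$ under $f_\omega$. Each $H_m\cap U_j$ is now a deterministic union of level-$m$ cores, of volume $\Omega(1)$. For $m+1\le i\le B-2$, consider the following statement.

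> **(T$_i$)** There is a function $f_i\le0$, obtained from $f_\omega$ by adding one bump in each of $U_{m+1},\dots,U_{i-1}$, with the following property. With probability $\Omega(1)$ under $f_i$, some union of level-$m$ cores $G\subseteq H_m\cap U_i$ of volume $\Omega(1)$ has $O(D_i)$ samples by time $t_i$.

Lemma 4 gives (T$_{m+1}$) with $f_{m+1}=f_\omega$.

**Step 4: Planting a first bump.** Assume (T$_i$), and let $n=\lceil P_{i+1}\rceil$, so that $nh_i\ge\kappa S$. Let $A=U_i$ if $i\le B-3$, and $A=[0,1]^d$ if $i=B-2$. *Mark* the first $n$ entries of the list of batch $i+1$ that lie in $A$, or all of them if there are fewer.

Consider the cubes of $\mathcal Q(D_i^{-(1-2\eta)})$ inside $H_m\cap U_i$, and let $w=o(1)$ be their volume. Since $D_i/D_m\to\infty$, each level-$m$ core is a union of cubes of this partition. Let $\mathcal E_Q$ be the event that $Q$ has at most $CD_iw=O(h_i^{-2})$ samples by time $t_i$ and contains at most $Cnw$ marked entries. For a large enough $C$, on the event in (T$_i$) this holds for at least half of the cubes in $G$.

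Plant a bump of height $h_i$ at time $t_i$. We obtain a cube $Q$ such that $\mathcal E_Q$ has probability $\Omega(1)$ under $f'=f_i+h_i\psi_Q$.

Let $\theta$ be the earlier of $t_{i+1}$ and the time at which the $n$-th marked entry is sampled. Let $\mathcal S$ be the family of cubes of $\mathcal Q(P_{i+1}^{-(1-2\eta)})$ in the core of $Q$. Since $P_{i+1}/D_i\to\infty$, we have $|\mathcal S|\to\infty$. Two facts hold on $\mathcal E_Q$.

- **(F1)** If $\theta<t_{i+1}$, then at least $n/2$ samples lie in $A\setminus Q$.
- **(F2)** The cube $Q$ has $O(P_{i+1}w)$ samples by time $\theta$. Hence at least half of the cubes in $\mathcal S$ have $O(P_{i+1}^{2\eta})=O((h_i')^{-2})$ samples by time $\theta$. Call the cubes meeting this bound *light*.

**Step 5: Decoys.** We show that (T$_i$) implies (T$_{i+1}$) for $m+1\le i\le B-3$. Such indices exist only when there is no target.

Here $f'\le0$, with equality on the core of $Q$, so $f'$ is admissible. Also $f'\le-h_i$ on $U_i\setminus Q$. By (F1) and (Q2), the event $\mathcal E_Q\cap\{\theta<t_{i+1}\}$ has probability $o(1)$. Hence $\mathcal E=\mathcal E_Q\cap\{\theta=t_{i+1}\}$ has probability $\Omega(1)$ under $f'$.

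We claim that $\mathcal E'=\mathcal E\cap\{t_{i+1}>D_{i+1}\}$ has probability $o(1)$ under $f'$. If not, pass to a subsequence on which its probability is $\Omega(1)$. For $Q'\in\mathcal S$, consider the event that $\mathcal E'$ holds, $Q'$ is light, and $Q'$ contains at most half of the first $\theta$ samples. At most one cube violates the last condition. By (F2), we can plant a bump of height $h_i'$ at time $\theta$.

The function $f'+h_i'\psi_{Q'}$ is admissible, has maximum $h_i'$, and is non-positive outside $Q'$. With probability $\Omega(1)$, its regret is at least $D_{i+1}h_i'/2=\kappa S/2$. This contradicts (Q2) and proves the claim.

Thus $t_{i+1}\le D_{i+1}$ with probability $\Omega(1)$ under $f'$. This gives (T$_{i+1}$) with $f_{i+1}=f'$ and $G=H_m\cap U_{i+1}$.

**Step 6: The last two batches.** We now have (T$_{B-2}$), and we apply Step 4 with $i=B-2$.

When $\theta=t_{B-1}$, the list of the last batch is determined at time $\theta$. So are the $T$ points that the whole run will sample unless it quits. For $Q'\in\mathcal S$, consider the event that $\mathcal E_Q$ holds, $Q'$ is light, and, if $\theta=t_{B-1}$, at most half of these $T$ points lie in $Q'$.

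By (F2), we can plant a bump of height $h_i'$ at time $\theta$. We obtain $Q'$ such that this event has probability $\Omega(1)$ under
$$f''=f_i+h_i\psi_Q+h_i'\psi_{Q'}.$$
The maximum of $f''$ is $h_{B-2}+h_{B-2}'$, so $f''$ is admissible, with or without a target. Its gap is at least $h_i$ outside $Q$ and at least $h_i'$ outside $Q'$. On the event above, there are two cases.

- If $\theta<t_{B-1}$, then by (F1) the regret is at least $nh_i/2\ge\kappa S/2$.
- If $\theta=t_{B-1}$, then the algorithm either quits or has regret at least $Th_i'/2$, which equals $\kappa S/2$ by (3).

This contradicts (Q2). Hence the worst-case expected regret is $\Omega(S)=\Omega(T^{1/u_B})$. ∎
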